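\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}

\title{{\bf A Sharp Wald Inequality for Sampling without Replacement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far Wald's equation can fail when units are drawn at
random, without replacement, from a population of $N\ge2$ real numbers with
mean $\mu$ and standard deviation $\sigma$. For every stopping rule, the
sample sum $\kk$ and the sample number $\n$ satisfy
$|\E[\kk]-\mu\E[\n]|\le\frac{\sqrt{N-1}}{N+1}\,\sigma\,\E[\n]$. The constant
is best possible for every $N$, and inverse sampling for a single unit
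attains it. Equivalently, the squared relative distortions of the inclusion
probabilities, summed over the whole population, never exceed
$N(N-1)/(N+1)^2$. For a finite population proportion, this gives a lower
bound on the average sample number of any rule with a prescribed expected
number of successes. It shows how far Chen's bound for truncated inverse
sampling can be improved.
\end{abstract}

\section{Introduction}

The cost of a sequential sampling scheme is usually found from Wald's
equation \cite{Wald}. If the observations are independent with a common
distribution of mean $\mu$, the sample sum $\kk$ and the sample number $\n$
satisfy $\E[\kk]=\mu\E[\n]$ for every stopping rule with $\E[\n]<\infty$.
Thus Haldane's inverse sampling \cite{Haldane} spends $\gamma/p$ trials on
average to collect $\gamma$ successes, and no rule collects successes at a
better rate. In surveys, audits and lot inspection, however, units are drawn
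without replacement, and the observations are dependent.

Chen \cite{Chen} developed a theory of truncated inverse sampling that
includes this case. A population has $N$ units, of which $M=pN$ carry an
attribute. Sampling ends when $\gamma$ such units have been found or $n$
units have been drawn. Theorem 11 of \cite{Chen} bounds the average sample
number by $\min\{n,\gamma/p\}$, and its proof asserts that Wald's equation
continues to hold. That assertion is incorrect. If $M=\gamma=1$ and $n=N$,
then $\E[\n]=(N+1)/2$, whereas the equation would give $N$. The bound itself
survives, as a non-strict inequality. But the example shows that the rate at
which successes are collected now depends on the stopping rule. How much can
a rule gain, and what replaces Wald's equation?

We answer these questions for arbitrary real values. If a population of
$N\ge2$ units has mean $\mu$ and standard deviation $\sigma$, then every
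stopping rule satisfies
\[
\bigl|\E[\kk]-\mu\,\E[\n]\bigr|\le\frac{\sqrt{N-1}}{N+1}\;\sigma\,\E[\n].
\]
The example above gives equality. So the simplest counterexample to the step
in \cite{Chen} is an extreme case among all populations and all rules.

The closest earlier work concerns Shepp's urn. Shepp \cite{Shepp} asked when
an urn of balls worth $+1$ and $-1$ can be stopped at a profit. He solved the
limiting problem for the Brownian bridge, and so found the threshold
asymptotically. Boyce \cite{Boyce} studied the finite urn recursively, and
Glover \cite{Glover} lists later variants. Dumitrescu and Sagdeev \cite{DS}
estimated the payoff from stopping a shuffled sequence with sum zero.
Kallenberg \cite{Kallenberg} proved Wald-type identities for exchangeable
sequences. They require predictable weights with a non-random sum, which for
a stopping rule means a fixed sample size. Maximal inequalities such as those
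of Serfling \cite{Serfling} bound the left side above by a multiple of
$\sigma\sqrt N$, which has the order of our bound only when $\E[\n]$ is
comparable to $N$. The largest value of $\E[\kk]/\E[\n]$ is an index in the
sense of Gittins \cite{Gittins}. We know of no earlier sharp bound on it for
general populations in terms of $N$, $\mu$ and $\sigma$.

Our proof is an induction on $N$. Lowering the value of the best unit turns
the induction step into an inequality for the ladder heights of a randomly
ordered sum. We prove that inequality with a finite form of the Wiener--Hopf
factorization. The factorization and the reversal of time that accompanies it
are classical; see Spitzer \cite{Spitzer} and Feller
\cite[Chapter XII]{Feller}. The idea of bounding an expected maximum through
a moment identity is Kingman's \cite{Kingman}.

Section 2 states the general results. Section 3 treats inclusion
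probabilities, and Section 4 treats non-negative populations. Section 5
returns to truncated inverse sampling and the average sample number. Section
6 concludes. All proofs are in the appendices.

We write $\E[\cdot]$ for expectation and $\Pr\{\cdot\}$ for probability. We
put $z^+=\max\{z,0\}$, and an empty sum is zero.

\section{General Theory}

A population consists of units $1,\dots,N$ with real values
$x_1,\dots,x_N$. Put
\[
\mu=\frac1N\sum_{i=1}^N x_i,\qquad
\sigma^2=\frac1N\sum_{i=1}^N(x_i-\mu)^2,\qquad
c_N=\frac{\sqrt{N-1}}{N+1}.
\]
The units are drawn in a uniformly random order $U_1,\dots,U_N$, and
$X_\ell=x_{U_\ell}$. A {\it stopping rule} is a random variable
$\n\in\{0,1,\dots,N\}$ such that, for each $\ell$, the event $\{\n\le\ell\}$
is determined by $U_1,\dots,U_\ell$ and an auxiliary random variable that is
independent of the order. A rule may therefore be randomized, may use the
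labels of the units, and may be designed with full knowledge of the
population. The sample sum is $\kk=\sum_{\ell=1}^{\n}X_\ell$.

The basic result gives a condition under which an urn cannot be stopped at a
profit.

\begin{theorem}\label{urn}
Suppose that
\begin{equation}\label{cone}
\sum_{i=1}^N x_i+\Bigl(\sum_{i=1}^N x_i^2\Bigr)^{1/2}\le0 .
\end{equation}
Then $\E[\kk]\le0$ for every stopping rule.
\end{theorem}

From it we obtain the substitute for Wald's equation.

\begin{theorem}\label{wald}
Let $N\ge2$. For every population and every stopping rule,
\begin{equation}\label{main}
\bigl|\E[\kk]-\mu\,\E[\n]\bigr|\le c_N\,\sigma\,\E[\n].
\end{equation}
Equality holds if the values are $1,0,\dots,0$ and sampling stops when the
value $1$ is drawn.
\end{theorem}

The extremal population in Theorem \ref{wald} is very skewed, so it is
natural to ask whether the bound is wasteful for other populations. It is
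within a factor $6$ of the truth for each one. For large populations without
a dominant unit, Shepp's rule comes much closer. Let $\Phi$ be the standard
normal distribution function. Shepp's constant $\alpha=0.8399\ldots$ is the
positive root of $\sqrt{2\pi}(1-\alpha^2)e^{\alpha^2/2}\Phi(\alpha)=\alpha$.

\begin{theorem}\label{attain}
(i) For every population with $N\ge2$ there is a stopping rule that draws
each unit with probability at least $\frac12$ and satisfies
$\E[\kk]-\mu\E[\n]\ge\frac16c_N\sigma\E[\n]$.

(ii) Let $0<\lambda<\alpha$. Consider a sequence of populations with
$\sigma>0$ and $\max_i|x_i-\mu|/(\sigma\sqrt N)\to0$. All but finitely many
of them admit a stopping rule with $\n\ge1$ and
$\E[\kk]-\mu\E[\n]\ge\lambda c_N\sigma\E[\n]$.
\end{theorem}

The rules in Theorem \ref{attain} depend on the population. Changing the
signs of the values gives deviations of the same size in the other direction.

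\section{Inclusion Probabilities}

Let $\pi_i$ be the probability that unit $i$ is drawn before sampling ends.
The average of these probabilities is $\overline\pi=\E[\n]/N$. A fixed sample
size gives $\pi_i=\overline\pi$ for all $i$, while optional stopping can favor
some units over others. Since $\E[\kk]=\sum_ix_i\pi_i$, Theorem \ref{wald}
has the following equivalent form, in which the values do not appear.

\begin{theorem}\label{incl}
Let $N\ge2$. Every stopping rule with $\E[\n]>0$ satisfies
\[
\sum_{i=1}^N\Bigl(\frac{\pi_i}{\overline\pi}-1\Bigr)^2
\le\frac{N(N-1)}{(N+1)^2}<1 .
\]
The first inequality is an equality for the rule that stops when a specified
unit is drawn.
\end{theorem}

The left side is a sum over all units, not an average. For example, fewer
than $1/\varepsilon^2$ units can have their inclusion probabilities distorted
by a relative amount $\varepsilon$ or more, however large the population is.

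\section{Non-negative Populations}

For non-negative values, Wald's equation holds up to a factor of two,
whatever the variance. This has a short direct proof.

\begin{theorem}\label{two}
If $N\ge2$ and all $x_i\ge0$, then every stopping rule satisfies
\[
\frac{N}{2N-1}\,\mu\,\E[\n]\le\E[\kk]\le\frac{2N}{N+1}\,\mu\,\E[\n].
\]
Both constants are best possible for every $N$.
\end{theorem}

\section{Average Sample Number for a Finite Population Proportion}

In this section $M$ units have value $1$ and the others have value $0$, where
$1\le M<N$. Put $p=M/N$. Truncated inverse sampling has an integer threshold
$\gamma\ge1$ and a maximum sample size $n\in\{1,\dots,N\}$. It stops at the
first $\ell$ with $X_1+\dots+X_\ell=\gamma$ or $\ell=n$. We first give an
elementary replacement for the use of Wald's equation in \cite{Chen}.

\begin{theorem}\label{tis}
Truncated inverse sampling satisfies
\[
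\frac MN\,\E[\n]\le\E[\kk]\le\frac{M+1}{N+1}\,\E[\n].
\]
In particular, $\E[\n]\le\min\{n,\gamma/p\}$.
\end{theorem}

For arbitrary stopping rules we have the following lower bound and partial
converse.

\begin{theorem}\label{asn}
Put $\eta=c_N\sqrt{(1-p)/p}$, so that $\eta<\sqrt{(1-p)/M}$. Let $\gamma>0$.

(i) Every stopping rule with $\E[\kk]\ge\gamma$ satisfies
\[
\E[\n]\ge\frac{\gamma}{p\,(1+\eta)} .
\]
Inverse sampling attains this bound when $M=\gamma=1$.

(ii) If $\gamma\le M/2$, there is a randomized rule, depending on $M$, with
$\E[\kk]=\gamma$ and
\[
\E[\n]\le\frac{\gamma}{p\,(1+\eta/6)} .
\]
\end{theorem}

By Theorem \ref{tis}, the rate $\E[\kk]/\E[\n]$ of truncated inverse sampling
exceeds $p$ by a relative amount smaller than $(1-p)/M$, for all $\gamma$ and
$n$. By Theorem \ref{asn}, the largest relative excess over all rules has the
order of the square root of this quantity. If $M$ and $N-M$ both tend to
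infinity, Theorem \ref{attain}(ii) places that excess between
$(\alpha-o(1))\eta$ and $\eta$.

\section{Conclusion}

Under sampling without replacement, optional stopping can move the ratio
$\E[\kk]/\E[\n]$ away from the population mean by at most
$\frac{\sqrt{N-1}}{N+1}$ standard deviations. Inverse sampling for one unit
attains this limit, and every population admits a rule that attains a sixth
of it. For a population proportion, and a prescribed expected number
$\gamma\le M/2$ of successes, the largest relative saving on the bound
$\gamma/p$ has order $\sqrt{(1-p)/M}$.

\appendix

\section{Proof of Theorem \ref{urn}}

We begin with two lemmas on randomly ordered sums. Let $v_1,\dots,v_m$ be
real numbers. Arrange them in a uniformly random order, and let
$S_0=0,S_1,\dots,S_m$ be the partial sums. For $1\le k,l\le m$, define the
ladder heights
\[
A_k=\Bigl(S_k-\max_{0\le j<k}S_j\Bigr)^+,\qquad
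B_l=\Bigl(S_{l-1}-\max_{l\le j\le m}S_j\Bigr)^+ .
\]
Put $H=\max_{0\le j\le m}S_j$. The definitions give
\begin{equation}\label{basic}
A_k\le(S_k-S_{k-1})^+,\quad B_l\le(S_{l-1}-S_l)^+,\quad
\sum_kA_k=H,\quad\sum_lB_l=H-S_m .
\end{equation}

The first lemma is the finite form of the Wiener--Hopf factorization that we
need. We give a direct proof.

\begin{lemma}\label{WH}
Let $f$ be a continuous real function on $\mathbb R$ with $f(0)=0$, and put
\[
Z=\sum_kf(A_k)+\sum_lf(-B_l)
+\sum_{k,l}\bigl[f(A_k)+f(-B_l)-f(A_k-B_l)\bigr].
\]
Then $\E[Z]=\sum_{j=1}^mf(v_j)$.
\end{lemma}

\begin{pf}
Both sides are continuous in $(v_1,\dots,v_m)$. We may therefore assume that
no nonempty subset of the $v_j$ has sum zero. The partial sums of any
ordering are then distinct.

A {\it word} $W$ is a nonempty list of distinct indices. Its height
$\hgt(W)$ is the sum of the corresponding $v_j$. Call $W$ a {\it valley} if
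every nonempty proper initial segment has height less than
$\min\{0,\hgt(W)\}$. In particular, each word of length one is a valley. A
valley is {\it rising} if its height is positive, and {\it falling}
otherwise. We use two facts.

(a) Every ordering of a set of indices is, in exactly one way, a
concatenation of $r\ge0$ rising valleys followed by $s\ge0$ falling valleys.
Indeed, the rising valleys must end at the times when the partial sum exceeds
all earlier ones. The falling valleys must begin at the times when it exceeds
all later ones. Cutting at these times does produce such a factorization. For
an ordering of all $m$ indices, the heights of the factors are the nonzero
numbers $A_k$ and $-B_l$.

(b) The map $(Q,P)\mapsto QP$ is a bijection from pairs of disjoint valleys,
with $Q$ falling and $P$ rising, onto valleys of length at least two. Its
inverse cuts a valley after its highest nonempty proper initial segment.

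For a set $J$ of indices, let $z(J)$ be the sum of $(r+1)(s+1)$ over all
orderings of $J$, with $z(\emptyset)=1$. Terms of $Z$ with $A_k=0$ or $B_l=0$
vanish. Hence, for the ordering with factorization
$P_1\cdots P_rQ_1\cdots Q_s$,
\[
Z=(s+1)\sum_{i=1}^rf(\hgt P_i)+(r+1)\sum_{j=1}^sf(\hgt Q_j)
-\sum_{i=1}^r\sum_{j=1}^sf\bigl(\hgt(Q_jP_i)\bigr).
\]
Sum this over all $m!$ orderings, and collect the terms that belong to a
fixed valley $W$. Let $J$ be the set of indices not in $W$.

Suppose that $W$ is rising. By (a), an ordering with the factor $W$ is
obtained from an ordering of $J$, with counts $r$ and $s$, by inserting $W$
in one of $r+1$ places among the rising factors. It contributes
$(s+1)f(\hgt W)$. The total is $z(J)f(\hgt W)$. The same total results if $W$
is falling.

If $W$ has length at least two, write $W=QP$ as in (b). An ordering with both
factors $P$ and $Q$ is obtained from an ordering of $J$ by one of
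$(r+1)(s+1)$ insertions. So the double sum contributes $-z(J)f(\hgt W)$, and
the terms of $W$ cancel. Only words of length one remain:
\[
m!\,\E[Z]=\sum_{j=1}^mz_jf(v_j),\qquad
z_j=z(\{1,\dots,m\}\setminus\{j\}).
\]
The integers $z_j$ do not depend on $f$. They depend on $v_1,\dots,v_m$ only
through the signs of the subset sums, so they are locally constant. Take
$f(v)=v$. Then $Z=\sum_jv_j$ by (\ref{basic}), so
$\sum_jz_jv_j=m!\sum_jv_j$ on a neighborhood of the given point. Hence
$z_j=m!$ for every $j$, and the lemma follows.
\end{pf}

\begin{lemma}\label{ladder}
Let $a>1$, and define
\[
f(v)=1-\sqrt{1-v}\quad(v\le1),\qquad
g(v)=a-\sqrt{a^2-v}\quad(0\le v\le a^2).
\]
Suppose that $1-a^2\le v_j\le1$ for all $j$, that $\sum_jv_j=a^2$, and that
$\sum_jf(v_j)=a$. Then $\E\bigl[\sum_kg(A_k)\bigr]\le1$.
\end{lemma}

\begin{pf}
Put $w=a^2-1$ and
\[
F=\sum_kf(A_k),\qquad G=\sum_kg(A_k),\qquad L=\sum_kg(A_k)^2 .
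\]
By (\ref{basic}), we have $0\le A_k\le1$, $0\le B_l\le w$ and
$\sum_lB_l=H-a^2\ge0$. Extend $f$ continuously to $\mathbb R$, and let $Z$ be
as in Lemma \ref{WH}. Then $\E[Z]=a$. It is therefore enough to prove that,
for every ordering,
\begin{equation}\label{path}
Z-a\ge\frac{3a}{a+1}\,(G-1).
\end{equation}

{\it Step 1: eliminating the $B_l$.} We have $Z=F+\sum_l\chi(B_l)$, where
\[
\chi(b)=f(-b)+\sum_k\bigl[f(A_k)+f(-b)-f(A_k-b)\bigr].
\]
The function $f''(v)=\frac14(1-v)^{-3/2}$ is convex for $v<1$. Hence, for
$0<b\le w$,
\begin{align*}
\chi''(b)&=f''(-b)-\sum_k\bigl[f''(A_k-b)-f''(-b)\bigr]\\
&\le f''(-b)-Hf'''(-b)
=f''(-b)\Bigl[1-\frac{3H}{2(1+b)}\Bigr]<0,
\end{align*}
because $H\ge a^2\ge1+b$. Thus $\chi$ is concave on $[0,w]$. Since
$\chi(0)=0$, it follows that $\chi(b)\ge(b/w)\chi(w)$ there. Moreover,
$f(-w)=1-a$ and $f(A_k-w)-f(-w)=g(A_k)$, so $\chi(w)=F-G-(a-1)$. With
$\nu=(H-a^2)/w$ we obtain
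\begin{align}
Z-a&\ge F+\nu\bigl[F-G-(a-1)\bigr]-a\nonumber\\
&=(1+\nu)(F-aG)+\bigl[a+\nu(a-1)\bigr](G-1)\nonumber\\
&=\frac{H-1}{w}\,(F-aG)+\frac{a+H}{a+1}\,(G-1).\label{step1}
\end{align}

{\it Step 2: comparing $f$ and $g$.} For $0\le v\le1$ we have
\[
v=2f(v)-f(v)^2=2ag(v)-g(v)^2
\]
and
\[
0\le ag(v)=\frac{v}{1+\sqrt{1-v/a^2}}\le\frac{v}{1+\sqrt{1-v}}=f(v)\le v .
\]
Hence $g(v)^2\le v$ and $2[f(v)-ag(v)]=f(v)^2-g(v)^2\ge w\,g(v)^2$. Summing
over $v=A_1,\dots,A_m$ gives
\begin{equation}\label{step2}
H=2aG-L,\qquad 0\le L\le H,\qquad F-aG\ge\frac{wL}{2}.
\end{equation}

{\it Step 3: the remainder.} Put $d=2a-H$. Then $a+H=3a-d$ and
$G-1=(L-d)/(2a)$. By (\ref{step1}) and (\ref{step2}),
\[
Z-a-\frac{3a}{a+1}(G-1)\ge\frac{(H-1)L}{2}-\frac{d(L-d)}{2a(a+1)} .
\]
The product $d(L-d)$ is positive only if $0<d<L$. In that case
\[
d(L-d)\le L(H-d)=2L(H-a)\le a(a+1)(H-1)L .
\]
So the right side of the preceding inequality is always non-negative. This
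proves (\ref{path}).
\end{pf}

We can now prove Theorem \ref{urn}. For a population $x$, let $V(x)$ be the
maximum of $\E[\kk]$ over all stopping rules. A randomized rule is a mixture
of non-randomized ones, and there are finitely many of those. Thus $V$ is the
maximum of finitely many linear functions $\sum_ix_i\pi_i$. It is
non-negative, positively homogeneous and non-decreasing in each $x_i$.

Write $x\setminus j$ for the population with unit $j$ removed, and put $V=0$
for the empty population. Conditioning on the first draw gives
\begin{equation}\label{dp}
V(x)=\frac1N\Bigl(\sum_{j=1}^Nx_j+\sum_{j=1}^NV(x\setminus j)\Bigr)^+ .
\end{equation}
By backward induction, it is optimal to stop as soon as the remaining
population has $V=0$.

We show by induction on $N$ that (\ref{cone}) implies $V(x)=0$. This is clear
if no value is positive, which covers $N=1$. Otherwise, add a common
non-negative constant to all values so that (\ref{cone}) becomes an equality.
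This does not decrease $V$. After scaling and relabeling, we may assume that
\[
\sum_{j=1}^Nx_j=-1,\qquad\sum_{j=1}^Nx_j^2=1,\qquad x_N=\max_jx_j>0 .
\]
By (\ref{dp}), it remains to show that
\begin{equation}\label{goal}
\sum_{j=1}^NV(x\setminus j)\le1 .
\end{equation}

Put $\psi(y)=1-(1+y)^2$. If $\sum_i\psi(y_i)\ge1$, then
$\sum_iy_i\le-\frac12(1+\sum_iy_i^2)\le-(\sum_iy_i^2)^{1/2}$. The induction
hypothesis therefore gives
\begin{equation}\label{IH}
V(y)=0\quad\text{if $y$ has fewer than $N$ units and }\sum_i\psi(y_i)\ge1 .
\end{equation}
Let $m=N-1$, $a=1+x_N$, and $v_j=\psi(x_j)$ for $j\le m$. Let $f$ and $g$ be
as in Lemma \ref{ladder}. Since $0\le1+x_j\le a$, we have $1-a^2\le v_j\le1$
and $f(v_j)=-x_j$. Also $\sum_{j\le N}\psi(x_j)=1$ and $\psi(x_N)=1-a^2$.
Hence
\[
\sum_{j=1}^mv_j=a^2,\qquad\sum_{j=1}^mf(v_j)=a .
\]
So Lemma \ref{ladder} applies to $v_1,\dots,v_m$. In addition,
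$V(x\setminus N)=0$ by (\ref{IH}).

For $0\le t\le a$, let $x^t$ be the population obtained by lowering the value
of unit $N$ to $x_N-t$. Put $h(t)=a^2-(a-t)^2$. This function increases from
$0$ to $a^2$, and its inverse is $g$. If a nonempty set
$D\subseteq\{1,\dots,m\}$ is removed from $x^t$, the sum of $\psi$ over the
remaining units is $1+h(t)-\sum_{j\in D}v_j$. By (\ref{IH}),
\begin{equation}\label{stop}
V(x^t\setminus D)=0\qquad\text{whenever }\sum_{j\in D}v_j\le h(t).
\end{equation}

Fix $j\le m$. Since $v_j\le1<h(a)$, we have $V(x^a\setminus j)=0$. For the
population $x^t\setminus j$, use the optimal rule described after (\ref{dp}),
and let $q_j(t)$ be the probability that it draws unit $N$. If this rule is
kept fixed while the parameter varies, its expected sum is an affine function
with slope $-q_j(t)$. That function is nowhere above
$u\mapsto V(x^u\setminus j)$, and equals it at $u=t$. The latter function is
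continuous and piecewise linear. Its derivative at $t$ is therefore
$-q_j(t)$, except at finitely many points, and
\begin{equation}\label{envelope}
V(x\setminus j)=\int_0^aq_j(t)\,dt .
\end{equation}

Take a uniformly random order of all $N$ units. Let $K$ be the number of
units before unit $N$. Let $S_1,\dots,S_m$ be the partial sums of the $v_j$
in the induced order of the other units. Then $K$ is uniform on
$\{0,\dots,m\}$ and independent of these sums. Given $U_1=j\le m$, the later
draws form a uniformly random order of $x^t\setminus j$. By (\ref{stop}), the
optimal rule reaches unit $N$ only if $S_\ell>h(t)$ for all $1\le\ell\le K$.
Consequently,
\[
\sum_{j=1}^mq_j(t)
\le N\Pr\Bigl\{K\ge1,\ \min_{1\le\ell\le K}S_\ell>h(t)\Bigr\}
=\sum_{k=1}^m\Pr\Bigl\{\min_{1\le\ell\le k}S_\ell>h(t)\Bigr\}.
\]
Reversing the first $k$ steps turns $\min_{1\le\ell\le k}S_\ell$ into
$S_k-\max_{0\le\ell<k}S_\ell$. Since $h(t)\ge0$, the $k$th term on the right
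equals $\Pr\{A_k>h(t)\}=\Pr\{g(A_k)>t\}$. Integrating over $t$ and using
(\ref{envelope}) and Lemma \ref{ladder}, we get
\[
\sum_{j=1}^mV(x\setminus j)\le\E\Bigl[\sum_{k=1}^mg(A_k)\Bigr]\le1 .
\]
Together with $V(x\setminus N)=0$, this proves (\ref{goal}) and hence Theorem
\ref{urn}.

\section{Proof of Theorem \ref{wald}}

The exact dependence on $N$ comes from enlarging the population.

\begin{lemma}\label{pad}
For every population and every stopping rule,
\[
\E[\kk]\le\frac{\sum_ix_i+(\sum_ix_i^2)^{1/2}}{N+1}\;\E[\n].
\]
\end{lemma}

\begin{pf}
Take $c>\sum_ix_i+(\sum_ix_i^2)^{1/2}$. Add $T$ new units, each of value
$-c/T$. The enlarged population has sum $\sum_ix_i-c$ and sum of squares
$\sum_ix_i^2+c^2/T$. It satisfies (\ref{cone}) when $T$ is large.

Sample the enlarged population, apply the given rule to the original units
alone, and stop as soon as that rule stops. Condition on the order of the
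original units and on the auxiliary variable. Each new unit is equally likely
to lie in any of the $N+1$ gaps determined by the original units. It is drawn
exactly when it lies in one of the first $\n$ gaps. So the expected sample
sum is $\E[\kk]-c\,\E[\n]/(N+1)$. By Theorem \ref{urn} this is at most zero.
Letting $c$ decrease to its lower limit proves the lemma.
\end{pf}

Put $b=\sigma/\sqrt{N-1}$. Keep the rule fixed as a function of the labels,
and apply Lemma \ref{pad} to the values $b+(x_i-\mu)$ and to the values
$b-(x_i-\mu)$. In both cases the sum is $Nb$, and the sum of squares is
$N(b^2+\sigma^2)=N^2b^2$. Therefore
\[
b\,\E[\n]\pm\bigl(\E[\kk]-\mu\E[\n]\bigr)\le\frac{2Nb}{N+1}\,\E[\n].
\]
Since $\frac{N-1}{N+1}b=c_N\sigma$, this is (\ref{main}).

In the stated example, $\E[\kk]=1$, $\E[\n]=(N+1)/2$, $\mu=1/N$ and
$\sigma=\sqrt{N-1}/N$. Both sides of (\ref{main}) equal $(N-1)/(2N)$.

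\section{Proof of Theorem \ref{attain}}

(i) Take a first sample whose size is binomial with parameters $N$ and
$\frac12$, independent of the order. This sample is a uniformly random subset
of the population. Let $Y$ be the sum of $x_i-\mu$ over it. Then
$Y=\frac12\sum_i\epsilon_i(x_i-\mu)$, where the $\epsilon_i$ are independent
uniform signs. Stop if $Y\ge0$, and otherwise draw all remaining units. Each
unit is drawn with probability at least $\frac12$, and $\kk-\mu\n=Y^+$.

Szarek's inequality \cite{Szarek} states that
$\E|\sum_i\epsilon_ib_i|\ge(\frac12\sum_ib_i^2)^{1/2}$ for all real $b_i$.
Since $\E[\n]\le N$ and $c_N<1/\sqrt N$,
\[
\E[\kk]-\mu\E[\n]=\frac12\E|Y|\ge\frac{\sigma\sqrt N}{4\sqrt2}
\ge\frac16c_N\sigma\E[\n].
\]

(ii) Put
\[
W_N(t)=\frac1{\sigma\sqrt N}\sum_{\ell\le Nt}(X_\ell-\mu),\qquad
\beta(t)=\alpha\sqrt{1-t}-\lambda(1-t),\qquad0\le t\le1 .
\]
Under the stated assumption, $N\to\infty$ and $W_N$ converges in distribution
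to a standard Brownian bridge $W$ \cite[Theorem 24.1]{Billingsley}. Let
$\tau$ be the first time with $W(t)\ge\beta(t)$. Shepp's solution
\cite{Shepp}, in the form given in \cite[equations (23)--(25)]{Glover} for the
bridge $W(t)-\lambda t$, states that
\[
\E[\beta(\tau)-\lambda\tau]
=\sqrt{2\pi}(1-\alpha^2)e^{\lambda^2/2}\Phi(\lambda)-\lambda .
\]
The right side is strictly convex in $\lambda\ge0$, and it vanishes together
with its derivative at $\lambda=\alpha$. So it is positive for
$0<\lambda<\alpha$.

Let $\n$ be the first $\ell$ with $W_N(\ell/N)\ge\beta(\ell/N)$. Then
$1\le\n\le N$, since $\beta(0)>0$ and $W_N(1)=\beta(1)=0$. Almost surely on
$\{\tau<1\}$, the bridge exceeds the curve $\beta$ at times arbitrarily soon
after $\tau$. Hence $\n/N$ converges to $\tau$ in distribution. It follows
that
\[
\frac{\E[\kk]-\mu\E[\n]}{\sigma\sqrt N}-\frac{\lambda\E[\n]}N
\ge\E\Bigl[\beta\Bigl(\frac\n N\Bigr)-\frac{\lambda\n}N\Bigr]
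\longrightarrow\E[\beta(\tau)-\lambda\tau]>0 .
\]
Since $c_N<1/\sqrt N$, the assertion follows.

\section{Proof of Theorem \ref{incl}}

Apply Theorem \ref{wald} to the given rule and the values
$x_i=\pi_i/\overline\pi-1$. Then $\mu=0$ and
\[
\E[\kk]=\sum_ix_i\pi_i=\overline\pi\sum_ix_i^2=\sigma^2\E[\n].
\]
Hence $\sigma\le c_N$, that is, $\sum_ix_i^2\le N(N-1)/(N+1)^2$.

For the rule that stops at unit $1$, we have $\pi_1=1$ and $\pi_i=\frac12$
for $i\ne1$. Then $x_1=(N-1)/(N+1)$ and $x_i=-1/(N+1)$ for $i\ne1$, which
gives equality.

\section{Proof of Theorem \ref{two}}

Let $i\ne j$, and let $C$ be the event that at least one of these two units
is drawn. Whether $C$ occurs depends only on the auxiliary variable and on
the list of units that precede both. So $C$ is unchanged when $i$ and $j$
exchange positions. Hence
\[
\pi_i\le\Pr\{C\}=2\Pr\{C,\ j\text{ precedes }i\}\le2\pi_j .
\]
Summing $\frac12\pi_i\le\pi_j\le2\pi_i$ over $j\ne i$ gives
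\[
\frac{\E[\n]}{2N-1}\le\pi_i\le\frac{2\,\E[\n]}{N+1}.
\]
Multiplying by $x_i\ge0$ and summing over $i$ proves both inequalities.

Take the values $1,0,\dots,0$. The rule of Theorem \ref{wald} attains the
upper bound. For the lower bound, stop after one draw if it has value $0$,
and otherwise draw all units. Then $\E[\kk]=1/N$ and $\E[\n]=(2N-1)/N$, which
gives equality.

\section{Proof of Theorem \ref{tis}}

Put $Y_\ell=X_1+\dots+X_\ell$. For $\ell<n$, draw $\ell+1$ is made exactly
when $Y_\ell<\gamma$. Given the first $\ell$ draws, it is a success with
probability $(M-Y_\ell)/(N-\ell)$, and this ratio has mean $p$. The ratio and
the indicator of $\{Y_\ell<\gamma\}$ are both non-increasing functions of
$Y_\ell$, so their covariance is non-negative. Therefore
\[
\E[\kk]=\sum_{\ell=0}^{n-1}
\E\Bigl[\frac{M-Y_\ell}{N-\ell}\,1_{\{Y_\ell<\gamma\}}\Bigr]
\ge p\sum_{\ell=0}^{n-1}\Pr\{Y_\ell<\gamma\}=p\,\E[\n].
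\]
Since $\kk\le\gamma$ and $\n\le n$, we also get
$\E[\n]\le\min\{n,\gamma/p\}$.

For the upper bound, insert a new unit of value $1$ into one of the $N+1$
gaps, chosen uniformly. Let $\kk'$ be the sample sum of the scheme with the
same $\gamma$ and $n$ on the enlarged sequence. The insertion cannot decrease
the number of successes in the first $n$ positions, so $\kk'\ge\kk$. The new
unit is drawn exactly when fewer than $\n$ original units precede it. This
has probability $\E[\n]/(N+1)$. By symmetry, all $M+1$ units of value $1$ are
drawn with that probability. Hence
$\E[\kk]\le\E[\kk']=\frac{M+1}{N+1}\E[\n]$.

\section{Proof of Theorem \ref{asn}}

Here $\mu=p$ and $\sigma=\sqrt{p(1-p)}$, so $c_N\sigma=p\eta$. Theorem
\ref{wald} gives $\E[\kk]\le p(1+\eta)\E[\n]$, with equality for inverse
sampling when $M=\gamma=1$. This proves (i).

The rule of Theorem \ref{attain}(i) satisfies $\E[\kk]\ge M/2\ge\gamma$ and
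$\E[\kk]\ge p(1+\eta/6)\E[\n]$. Use it with probability $\gamma/\E[\kk]$, and
otherwise take no sample. Both expectations are multiplied by this
probability, which proves (ii).

\end{document}
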